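# Necessary and Sufficient Conditions for Sampled-Data String Stabilizability on Compact State Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when sampled-data feedback can make a nonlinear homogeneous bidirectional string input-to-state stable in the maximum norm, uniformly in its length. The components are Lipschitz, with a compact invariant state set and a compact control set. No exponential rate or small-gain condition is assumed. We prove that if a communication range sublinear in the length suffices, then so does a range independent of the length, although this range may grow with time. This happens exactly when the finite strings are uniformly asymptotically controllable and the localized states of the infinite string are uniformly asymptotically controllable with finitely many actuators at a time. The controllers can be chosen identical exactly when the rings are uniformly asymptotically controllable as well. Under these conditions, a range that is also constant in time gives practical stabilization, and it gives exact stabilization if the uncontrolled strings are locally uniformly asymptotically stable. Local versions of the characterizations hold without a compact invariant set.

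## 1. Introduction

Many engineered systems consist of a large number of copies of one component, connected in series. A controller for such a string should provide guarantees that survive when components are added. This requirement is called string stability ([17], [22]). Its input-to-state version, which includes convergence at a rate independent of the length, is called disturbance string stability ([3]).

For nonlinear strings, the standard tools are sufficient conditions based on small-gain, contraction or Lyapunov arguments ([3], [10], [15], [22]). Karafyllis, Theodosis and Papageorgiou [11] gave trajectory-based and Lyapunov-based conditions for homogeneous bidirectional strings with inputs at both ends. As a research direction, they proposed the design of feedback laws that achieve asymptotic stability and string stability together. This raises three questions. For which strings does such a feedback exist? How far must each component see? Can all components use the same law, so that the closed loop is again homogeneous?

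For a single system, the first question has a classical answer. Asymptotic controllability yields a control Lyapunov function ([12], [19]) and a stabilizing sampled feedback ([6]). That feedback reads the whole state. For linear networks, stabilizability and detectability lead to spatially decaying optimal gains, which can be truncated ([2], [18]; see also [23]), and the effect of a limited range on linear platoons is studied in [14]. For nonlinear networks, decaying sensitivity is used as a hypothesis in [21], and is derived at the zero solution of a class of optimal control problems under exponential controllability in [9]. To our knowledge, no necessary and sufficient condition has been published for nonlinear strings.

This paper answers the three questions for disturbance string stability under sampled-data control, when the components are Lipschitz and the state and control sets are compact, with the state set invariant. The answers involve only open-loop controllability, of the finite strings, the infinite string and the rings. They imply a gap: the required range is either independent of the length $n$ at every sampling time, or of order $n$ at some sampling time. Orders such as $\log n$ or $\sqrt n$ are never optimal. Two examples show that neither the condition on the infinite string nor the condition on the rings can be omitted.

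The main difficulty is that controllers designed for adjacent segments disturb each other, and their gains need not be small. We assign each interface to a separate controller whose territory grows at every step, while the segment controllers retreat and simulate the territory they have lost. Up to an arbitrarily small error, this turns the feedback interconnection into a cascade.

Several ingredients come from elsewhere. The value function argument follows [12] and [19]. Symmetry is broken by the marker construction of Krieger [13], whose use with periodic points goes back also to Boyle [4]. The obstruction caused by symmetry is familiar from anonymous networks [1], and repair within growing regions from fault-tolerant cellular automata [8]. The gap is analogous to the complexity gaps for locally checkable problems on paths ([5], [16]).

Section 2 gives the definitions. Sections 3 and 4 contain the characterizations, and Section 5 treats constant range and local stabilization. The proofs are collected in Section 6, and Section 7 lists what remains open.

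**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$ and $|\cdot|$ is the Euclidean norm. For a finite or infinite sequence, $\|x\|=\sup_i|x_i|$.
* $\mathcal K$ is the class of continuous, strictly increasing functions $\mathbb R_+\to\mathbb R_+$ that vanish at zero, and $\mathcal K_\infty$ consists of the unbounded ones. A continuous function $\beta$ belongs to $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$ and $\beta(r,\cdot)$ decreases to zero for each $r$.
* A finite word $(H_j)$ has period $P$ if $H_j=H_{j+P}$ whenever both letters are defined. The Fine–Wilf theorem [7] states that a word with periods $P,P'$ and at least $P+P'$ letters has period $\gcd(P,P')$.

## 2. The Notion of String Stabilizability

Let $X\subset\mathbb R^m$ and $U\subset\mathbb R^{m'}$ be compact sets containing zero. Let $f:X^3\times U\to\mathbb R^m$ be continuous with $f(0,0,0,0)=0$. We add controls $v_i\in U$ and disturbances $d_i$ to the string of [11]:

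$$(\Sigma_n):\quad \dot x_i=f(x_{i-1},x_i,x_{i+1},v_i)+d_i,\quad i=1,\dots,n,\qquad x_0=u\in X,\quad x_{n+1}=w\in X. \tag{2.1}$$

All inputs are measurable. Except in Theorem 4, we make two assumptions.

**(H1)** There is $L>0$ such that, on $X^3\times U$,

$$|f(a,x,b,v)-f(a',x',b',v)|\le L\max\left(|a-a'|,|x-x'|,|b-b'|\right).$$

**(H2)** For all inputs $a,b:\mathbb R_+\to X$, $v:\mathbb R_+\to U$ and every initial state in $X$, the equation $\dot x=f(a,x,b,v)$ has a solution $x:\mathbb R_+\to X$.

For $d=0$, system (2.1) then has a unique solution in $X^n$. It is obtained by successive approximations, in which each component is driven by the previous iterates of its neighbors. We admit all bounded disturbances for which the solution stays in $X^n$, and we write

$$\nu=\operatorname*{ess\,sup}_{t\ge0}\ \max\left(|u(t)|,|w(t)|,\|d(t)\|\right).$$

A *controller of range $R_k(n)$*, where $R_k(n)$ is a non-negative integer that is non-decreasing in $k$, works as follows. At time $k=0,1,2,\dots$, component $i$ knows the samples

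$$x_{i+j}(s),\qquad |j|\le R_k(n),\quad s=0,\dots,k.$$

Positions outside $\{1,\dots,n\}$ show a blank symbol $*$. A rule, which may depend on $i$, $k$ and $n$, maps these data to a measurable signal $v_i:[k,k+1)\to U$. The controller is called

* *identical* if the rules do not depend on $i$;
* *length-independent* if neither the ranges nor the rules depend on $n$;
* *sublinear* if $\liminf_{n\to\infty}R_k(n)/n=0$ for every $k$.

**Definition 1 (String Stabilization):** *A controller is string stabilizing if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every $n$, every closed-loop solution satisfies*

$$\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\nu)\quad\text{for all }t\ge0. \tag{2.2}$$

**Remarks on Definition 1: (a)** Estimate (2.2) is disturbance string stability [3], with inputs at both ends. By causality, $\nu$ may be computed over $[0,t]$. For $d=0$ we obtain the $L^\infty$ string stability estimate of [11] with full-state output, gains $a_1=a_2=\gamma$ and $Q_n(\xi)=\beta(\|\xi\|,0)$.

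**(b)** The components share a clock. The unit sampling period is only a normalization.

**(c)** Dynamic controllers that relay messages over a distance $R(n)$ once per sample are included, with $R_k(n)=(k+1)R(n)$.

**(d)** The uniform rate in (2.2) is a real requirement. For example, in a platoon with bounded speeds, the mean spacing changes at a rate $O(1/n)$. Hence no controller achieves (2.2) for the deviations from a fixed spacing.

## 3. Controllability-Based Criteria for String Stabilizability

We use three kinds of undisturbed systems.

* The *line* of length $n$ is (2.1) with $u=w=0$ and $d=0$.
* The *infinite string* is $\dot x_i=f(x_{i-1},x_i,x_{i+1},v_i)$, $i\in\mathbb Z$. Its states are the sequences in $X^{\mathbb Z}$ that tend to zero as $|i|\to\infty$. A control is admissible if only finitely many $v_i$ are nonzero on each bounded time interval.
* The *ring* of length $P\ge1$ has the same equations on $\mathbb Z$, with states and controls that are $P$-periodic in $i$.

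A family of such systems is *uniformly asymptotically controllable* if there is $\beta\in\mathcal{KL}$ such that every state $\xi$ of every member has an admissible control with $\|x(t)\|\le\beta(\|\xi\|,t)$ for all $t\ge0$. Consider the following conditions.

**(C1)** The lines are uniformly asymptotically controllable.

**(C2)** The infinite string is uniformly asymptotically controllable.

**(C3)** The rings are uniformly asymptotically controllable.

These conditions involve no disturbances and no information constraints. The control may depend on the whole initial state in any way, and (C2) places no bound on the number of actuators used.

We first record what a centralized controller can do.

**Proposition 1:** *Under (H1) and (H2), a string stabilizing controller exists if and only if (C1) holds. It can then be chosen identical, with range $R_k(n)=n$.*

The first main result identifies the additional property needed for decentralization.

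**Theorem 1 (Necessary and sufficient conditions for string stabilization with length-independent range):** *Under (H1) and (H2), the following are equivalent.*

**(i)** *Conditions (C1) and (C2) hold.*

**(ii)** *There is a sublinear string stabilizing controller.*

**(iii)** *There is a length-independent string stabilizing controller.*

The range in (iii) may increase with $k$. Proposition 1 and Theorem 1 immediately give a classification.

**Corollary 1 (Gap for the communication range):** *Under (H1) and (H2), exactly one of the following occurs.*

**(a)** *(C1) fails, and no controller is string stabilizing.*

**(b)** *(C1) holds and (C2) fails. String stabilizing controllers exist, and for each of them there are $k$ and $c>0$ with $R_k(n)\ge cn$ for all large $n$.*

**(c)** *(C1) and (C2) hold, and a length-independent string stabilizing controller exists.*

Case (b) occurs even for smooth strings that are decoupled and exponentially stable near the equilibrium.

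**Example 1:** Let $X$ be a circle through the origin, with coordinate $\theta\in\mathbb R/8\mathbb Z$ equal to zero at the origin. Let $U=[0,2]$ and

$$\dot\theta_i=-g(\theta_i)+v_i+6\,\psi(\theta_{i-1})\chi(\theta_i).$$

The functions $g,\chi,\psi$ are smooth and $8$-periodic, with $|g|\le1$ and $0\le\chi,\psi\le1$. They satisfy

* $g(\theta)=\theta$ on $[-\frac12,\frac12]$ and $g=0$ on $[1,7]$;
* $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,7]$;
* $\psi=1$ on $[5,6]$ and $\psi=0$ on $[-1,4]$.

Conditions (C1) and (C3) hold. If all $|\theta_i|\le\frac12$, the zero control gives $\dot\theta_i=-\theta_i$. Otherwise, each component applies $v_i=2$ until it reaches $3.5$, and waits there with $v_i=0$. All have arrived by time $8$. They then apply $v_i=2$ together. Since $\psi\chi\equiv0$ and $\psi(0)=0$, they move in step, and they reach the origin by time $13$.

Suppose that (C2) holds. Start from $\theta_0=3.5$ and $\theta_i=0$ for $i\ne0$, and lift the solution to $\mathbb R$. Then $\theta_i\ge0$ at all times, and $\dot\theta_i\ge0$ on $[1,7]$. A component that exceeds $2$ must therefore cross $[5,6]$ in order to converge, and the crossing takes time at least $\frac12$. Its successor cannot remain in $[0,2]$ during this crossing, because its speed there would be at least $5$.

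By induction, every component $i\ge0$ visits $[5,6]$. The $\mathcal{KL}$ bound forces all these visits to occur before some time $T$. But only finitely many actuators are used on $[0,T]$, so distant components stay close to zero (Lemma 1 below). Thus (C2) fails, and every string stabilizing controller needs a range of order $n$. ◁

## 4. Criteria for Identical Controllers

The controller in Theorem 1 uses the index of each component. Without indices, the middle of a long string in a periodic state cannot be distinguished from a ring. The next result shows that this is the only further obstruction.

**Theorem 2 (Necessary and sufficient conditions for string stabilization by identical controllers):** *Under (H1) and (H2), the following are equivalent.*

**(i)** *Conditions (C1), (C2) and (C3) hold.*

**(ii)** *There is an identical sublinear string stabilizing controller.*

**(iii)** *There is an identical length-independent string stabilizing controller.*

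Consequently, Corollary 1 holds for identical controllers if (C2) is replaced by the conjunction of (C2) and (C3).

**Example 2:** Let $X=[0,2]$, $U=[0,1]^2$ and

$$\dot x_i=v_{i,1}(2-x_i)-v_{i,2}\,x_i\left((x_i-1)^2+(x_{i+1}-1)^2\right).$$

The level $1$ is a bottleneck through which two neighbors cannot descend together. On the ring of length one, the interval $[1,2]$ is invariant, so (C3) fails.

For a line or the infinite string, the set $J=\{i:\xi_i>\frac12\}$ is finite, and components with $v_i=0$ do not move. First raise the components in $J$ to at least $\frac32$, which takes time $\ln3$. Then apply $v_i=(0,1)$ for time $4\ln4$ at the odd indices in $J$, and afterwards at the even ones. Every active component satisfies $\dot x_i\le-x_i/4$, so at the end $\|x\|\le\frac12$.

From then on, apply $v_i=(0,1)$ to the finitely many components above half of the current norm. This halves the norm in time $4\ln2$, and the step can be repeated. Hence (C1) and (C2) hold.

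This string has a length-independent string stabilizing controller, but identical controllers need a range of order $n$. ◁

## 5. Application to Constant Range and Local Stabilization

Call a controller *finite* if it is length-independent, its range is constant in $k$, its rules are periodic in $i$ and $k$, and it reads the states through a quantizer with finitely many values. Such a controller is described by a finite table of control signals.

**Theorem 3 (Finite controllers):** *Suppose that (H1), (H2), (C1) and (C2) hold.*

**(a)** *There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every $\varepsilon>0$, some finite controller guarantees*

$$\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\nu)+\varepsilon\quad\text{for all }n\text{ and }t\ge0.$$

**(b)** *Suppose also that there are $b_0>0$ and $\beta_0\in\mathcal{KL}$ such that all lines with $v=0$ satisfy $\|x(t)\|\le\beta_0(\|x(0)\|,t)$ whenever $\|x(0)\|\le b_0$. Then some finite controller is string stabilizing.*

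*If (C3) holds too, the controllers in (a) and (b) can be chosen identical.*

Part (b) covers strings whose equilibrium tolerates small perturbations but not large ones. For such strings, either a finite table works for all lengths, or no sublinear controller works.

Compact invariance can be dropped if only local stabilization is required.

**Theorem 4 (Local string stabilizability):** *Let $U$ be compact with $0\in U$. Let $f$ be continuous and satisfy (H1) for states in a neighborhood of $0\in\mathbb R^m$, with $f(0,0,0,0)=0$. Do not assume (H2). Then Theorems 1 and 2 hold in the following local form: (C1)–(C3) are required only for $\|\xi\|\le r$, and existence of solutions together with (2.2) only for $\|x(0)\|,\nu\le r$. In each statement, $r>0$ is some radius independent of the length.*

## 6. Proofs

After rescaling, we assume that $|x|\le1$ on $X$. We absorb $u,w$ into the disturbances and set $x_j=0$ for $j\notin\{1,\dots,n\}$. The resulting disturbances are bounded by $\nu'=(1+L)\nu$.

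Let $\mu(r,t)=\min(r,1/(1+t))$. To prove (2.2) for a family of solutions, it suffices to find for each $\varepsilon>0$ a $\delta>0$ such that

$$\mu(\|x(0)\|,t)+\nu\le\delta\ \Longrightarrow\ \|x(t)\|\le\varepsilon. \tag{6.1}$$

Indeed, since the states are bounded, (6.1) gives $\|x(t)\|\le\kappa(\mu(\|x(0)\|,t)+\nu)$ for some $\kappa\in\mathcal K$. As $\mu(r,t)\le2r/(1+rt)$, estimate (2.2) follows with $\beta(r,t)=\kappa(4r/(1+rt))$ and $\gamma(s)=\kappa(2s)$.

Our first lemma bounds the influence of distant components.

**Lemma 1:** *Let $x_j,z_j:[0,T]\to X$, $j\in\mathbb Z$, be absolutely continuous. Suppose that for every $j$ with $|j-i|\le\ell$, either $x_j\equiv z_j$, or $|x_j(0)-z_j(0)|\le b$ and some control $v_j$ satisfies*

$$|\dot x_j-f(x_{j-1},x_j,x_{j+1},v_j)|+|\dot z_j-f(z_{j-1},z_j,z_{j+1},v_j)|\le\omega\quad\text{a.e.}$$

*Then, for $t\in[0,T]$,*

$$|x_i(t)-z_i(t)|\le e^{LT}(b+T\omega)+\frac{2(LT)^{\ell+1}}{(\ell+1)!}.$$

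*The last term can be omitted if the hypothesis holds for all $j$.*

**Proof:** Put $e_p(t)=\max_{|j-i|\le p}|x_j(t)-z_j(t)|$. For $p\le\ell$, (H1) gives $e_p(t)\le b+T\omega+L\int_0^te_{p+1}(s)\,ds$. Iterate this inequality and use $e_{\ell+1}\le2$. For the last assertion, let $\ell\to\infty$. ◁

Comparison with the zero solution shows that admissible solutions of the infinite string satisfy $\sup_{t\le T}|x_i(t)|\to0$ as $|i|\to\infty$. In particular, its state space is invariant.

In the next two lemmas, we fix a uniformly asymptotically controllable family of systems of the three kinds defined in Section 3.

**Lemma 2:** *There are $\alpha,\bar\alpha,\varpi\in\mathcal K_\infty$ and, for each system $S$ of the family, a function $V_S$ on its states, with the following properties.*

**(a)** $\alpha(\|z\|)\le V_S(z)\le\bar\alpha(\|z\|)$ *and* $|V_S(z)-V_S(z')|\le\varpi(\|z-z'\|)$.

**(b)** *From every state $z$ there is an admissible solution $\hat z$ on $[0,1]$ with*

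$$V_S(\hat z(1))+\alpha\Big(\max_{[0,1]}\|\hat z\|\Big)\le V_S(z)+\tfrac12\alpha(\|z\|). \tag{6.2}$$

**(c)** *On rings, $V_S$ is shift invariant. If the length of a ring $S$ divides that of a ring $S'$, then $V_{S'}\le V_S$ on the states of $S$.*

**Proof:** Let $\beta$ be the controllability bound. By [20, Proposition 7], there are $\alpha,\alpha_1\in\mathcal K_\infty$ with $\alpha(\beta(r,t))\le\alpha_1(r)e^{-t}$. Define

$$V_S(z)=\inf\ \sum_{k=0}^\infty\alpha\Big(\max_{[k,k+1]}\|x\|\Big), \tag{6.3}$$

where the infimum is over admissible solutions starting at $z$. The first part of (a) holds with $\bar\alpha=2\alpha_1$.

For $z\neq0$, a solution whose cost is within $\frac12\alpha(\|z\|)$ of the infimum gives (b). For $z=0$, use the zero control. Property (c) holds because shifts preserve the cost and every control of $S$ is a control of $S'$.

It remains to prove uniform continuity. Given $\varepsilon\in(0,1)$, choose $b>0$ with $\bar\alpha(2b)\le\varepsilon$ and an integer $J$ with $J\alpha(b)>\bar\alpha(1)+1$. Take a solution from $z$ with cost at most $V_S(z)+\varepsilon$. It satisfies $\|x(j)\|\le b$ for some integer $j<J$.

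Apply the same control to $z'$ up to time $j$. The two solutions differ by at most $e^{LJ}\|z-z'\|$. If $\|z-z'\|$ is below a threshold depending only on $\varepsilon$, their costs up to time $j$ differ by at most $\varepsilon$, and the second solution reaches a state of norm at most $2b$. Hence $V_S(z')\le V_S(z)+3\varepsilon$. Symmetry and boundedness give $\varpi$. ◁

We call a solution satisfying (6.2) a *good step*. We fix one good step for every state of every system, with zero control for the zero state. On a ring, any shift of a good step is again a good step.

A *chain* is a sequence of states $z^s,\dots,z^k$ of systems $S_s,\dots,S_k$, together with good steps $\hat z^j$ starting at $z^j$. For each $j$, either $S_{j+1}=S_j$, or both are rings and the length of $S_j$ divides that of $S_{j+1}$. The *jumps* of the chain are $\omega_j=\|z^{j+1}-\hat z^j(1)\|$.

**Lemma 3:** *For every $\kappa_0\in\mathcal K$ there is $\kappa_1\in\mathcal K$ with the following property. Let $r,\sigma\ge0$ and $\lambda_j=\mu(r,j)+\sigma$. If a chain with $0\le s\le k$ satisfies $\|z^s\|\le\kappa_0(\lambda_s)$ and $\omega_j\le\kappa_0(\lambda_j)$ for $s\le j<k$, then*

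$$\max_{[0,1]}\|\hat z^k\|\le\kappa_1(\lambda_k).$$

**Proof:** Write $V_j=V_{S_j}(z^j)$. Lemma 2 gives

$$V_{j+1}\le V_j-\tfrac12\alpha(\|z^j\|)+\varpi(\omega_j),\qquad \alpha\Big(\max_{[0,1]}\|\hat z^k\|\Big)\le2V_k.$$

Since $V_k$ is bounded, it suffices to show that $V_k\le\varepsilon$ whenever $\lambda_k$ is below a threshold depending only on $\varepsilon$ and $\kappa_0$.

Put $a=\frac14\alpha(\bar\alpha^{-1}(\varepsilon/2))$. Choose $\delta>0$ with $\varpi(\delta)\le\min(a,\varepsilon/2)$ and $\bar\alpha(\delta)\le\varepsilon$. Suppose that $\omega_j\le\delta$. Then $V_j\ge\varepsilon/2$ implies $V_{j+1}\le V_j-a$, while $V_j<\varepsilon/2$ implies $V_{j+1}\le\varepsilon$. So, as long as the jumps are at most $\delta$, the inequality $V_j\le\varepsilon$ is preserved, and it is reached within $\lceil\bar\alpha(1)/a\rceil$ steps.

Assume that $\kappa_0(2\lambda_k)\le\delta$. If $r\le1/(1+k)$ or $s\ge\lfloor k/2\rfloor$, then $\lambda_j\le2\lambda_k$ for all $s\le j\le k$. Thus $V_s\le\varepsilon$ and all jumps are at most $\delta$, so $V_k\le\varepsilon$.

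Otherwise, $1+k\ge1/\lambda_k$, and the jumps are at most $\delta$ from index $\lfloor k/2\rfloor$ on. For small $\lambda_k$, this leaves enough steps to reach $V_k\le\varepsilon$. ◁

**Proof of Proposition 1:** Closed-loop solutions with $\nu=0$ give (C1). Conversely, apply at time $k$ the control of the good step from $x(k)$. By Lemma 1, the solution stays within $e^L\nu'$ of that step. Lemma 3, with $r=\|x(0)\|$ and $\sigma=\nu$, gives (6.1). With range $n$, every component sees both ends and can infer its index, so the controller is identical. ◁

The next lemma contains the main construction.

**Lemma 4:** *Suppose that (C1) and (C2) hold. There is $\kappa\in\mathcal K$ such that, for every integer $N\ge1$, some length-independent controller acting on $[0,N]$ has the following properties.*

**(a)** *For all $n$ and $t\in[0,N]$,*

$$\|x(t)\|\le\kappa\big(\mu(\|x(0)\|,t)+\nu+1/N\big). \tag{6.4}$$

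**(b)** *The control is zero as long as all samples have had norm at most $1/N$.*

**(c)** *The states are read through a finite quantizer, and the rules are periodic in $i$. Under (C3), the controller can be chosen identical.*

**Proof:** We apply Lemmas 2 and 3 to the lines and the infinite string. For identical controllers we include the rings.

*Step 1: Constants.* Put $\eta=1/N$. Choose $q:X\to X$ with finite range $Q$ such that $|q(x)-x|\le\eta$, and $q(x)=0$ for $|x|\le\eta$. Choose $\ell\ge1$ with

$$2L^{\ell+1}/(\ell+1)!\le\eta. \tag{6.5}$$

We define radii recursively, starting from $\rho_0=0$. Only finitely many $y\in Q^{\mathbb Z}$ vanish outside $[-\rho_k,\rho_k]$. The good step of the infinite string from each of them uses finitely many actuators. Choose an integer $s_k\ge\rho_k$ such that all these actuators lie in $[-s_k,s_k]$, and put

$$r_k=s_k+\ell+1,\qquad \rho_{k+1}=r_k+\ell.$$

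By Lemma 1, these good steps satisfy

$$|\hat y_j(t)|\le\eta\quad\text{for }|j|\ge r_k,\ t\in[0,1]. \tag{6.6}$$

Finally, set $M=2\rho_N+2$.

*Step 2: Markers.* At time $k$ we use a set $F_k\subseteq\{0,\dots,n+1\}$ of markers. It contains $0$ and $n+1$, and its other elements are called interior markers. The sets $F_k$ increase with $k$, and each interior marker is at distance at least $M$ from all other markers.

A *cell* is an interval $[c,c']$ between consecutive markers. It is *short* if $c'-c<2M$, and *long* otherwise. A short cell has no room for a new marker, so it is never split.

If indices may be used, the interior markers are the multiples of $M$ in $[M,n+1-M]$, at all times. Then all cells are short.

For identical controllers, let $H_i^k=(q(x_i(0)),\dots,q(x_i(k)))$ for $1\le i\le n$, and $H_i^k=*$ otherwise. The *window* of $i$ is the word $(H^k_{i-M},\dots,H^k_{i+M})$. List, in a fixed order, all words of this length over $Q^{k+1}\cup\{*\}$ that have no period smaller than $M$. Start from $F_{k-1}$, with $F_{-1}=\{0,n+1\}$. For each listed word in turn, add all sites of $\{1,\dots,n\}$ that have this window and are at distance at least $M$ from the markers chosen so far. The result is $F_k$.

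Two sites added in the same round are at least $M$ apart. Otherwise their distance would be a period of their common window.

Let $[c,c']$ be a long cell. Every site in $[c+M,c'-M]$ has a window with a period smaller than $M$, since it would otherwise have become a marker. Consecutive windows overlap in $2M$ letters, so their least periods agree by the Fine–Wilf theorem. Therefore $H^k$ has a least period $P<M$ on $[c,c']$. The same theorem shows that every period smaller than $M$ of a subword with at least $2M$ letters is a multiple of $P$. Periodicity excludes the symbol $*$, so both $c$ and $c'$ are interior markers.

*Step 3: Models and controls.* A site is *free* at time $k$ if its distance from every interior marker in $F_k$ exceeds $\rho_k$. We attach a model system, a model state and a good step to each cell and each interior marker.

* For a **long cell**, the model is the ring of length $P$. Its state is the periodic extension of $q(x_i(k))$, $c\le i\le c'$. To select the good step, we place the origin of the ring where the lexicographically least rotation of one period of $H^k$ begins. This position is unique modulo $P$, because $P$ is the least period.
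* For a **short cell**, the model is the line on $\{c+1,\dots,c'-1\}$. Its state is $q(x_i(k))$ at free sites. At the other sites it is zero if the cell is new at time $k$, and otherwise it is the final value of the cell's previous good step. All cells are new at time $0$.
* For an **interior marker** $c$, the model is the infinite string. Its state is $y_j=q(x_{c+j}(k))$ for $|j|\le\rho_k$, and zero elsewhere.

On $[k,k+1)$, a site $i$ within distance $r_k$ of an interior marker $c$ applies component $i-c$ of the control of that marker's good step. Every other site applies its component of the control of its cell's good step.

The number of rounds in Step 2 is bounded independently of $n$, and each round looks only at distance $M$. Hence the markers are determined by data within a bounded distance. Given the markers, a site needs only the data within distance $2M$. In particular, these data determine the period, pattern and origin of a long cell. This proves length-independence and (c).

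If all quantized samples vanish, then so do all model states and controls. This proves (b).

*Step 4: Estimates for the cells.* Let $\lambda_k=\mu(\|x(0)\|,k)+\nu+\eta$. We call a quantity *small at time $k$* if it is bounded by a class $\mathcal K$ function of $\lambda_k$. This function must be independent of $N$, $n$, $k$, the cell or marker, and the solution. All model states are small at time $0$. Since $\lambda_{k-1}\le2\lambda_k$, a quantity that is small at time $k-1$ is small at time $k$.

Consider a cell at time $k$ with good step $\hat z$. Let $i\in\{1,\dots,n\}$ be a site of this cell at distance greater than $\rho_{k+1}$ from the interior markers in $F_k$. All sites of the string within distance $\ell$ of $i$ are free and apply the control of this cell. If this neighborhood extends past an end of the string, then the cell is short, and both $x$ and $\hat z$ are zero there. Lemma 1 gives

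$$|q(x_i(k+1))-\hat z_i(1)|\le e^L(\eta+\nu')+2\eta. \tag{6.7}$$

This bound does not involve the model states of the markers.

A long cell at time $k+1$, with period $P'$, lies in a long cell at time $k$, with period $P$. The word $H^k$ has period $P'$ on the smaller cell, so $P$ divides $P'$ by Step 2. The smaller cell contains at least $M$ consecutive sites to which (6.7) applies, and these cover a full period. Thus a long cell and its ancestors form a chain that starts at time $0$, with jumps bounded by (6.7). By Lemma 3, the good steps of long cells are small.

A short cell that is new at time $s\ge1$ lies in a long cell of time $s-1$. By (6.7) and the preceding paragraph, its first model state is small at time $s$. The later jumps of any short cell are bounded by (6.7) at free sites and vanish at the other sites. A second application of Lemma 3 shows that the good steps of short cells are small.

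Let $A_k$ be the largest norm attained by the good steps of all cells at time $k$. We have shown that $A_k$ is small.

*Step 5: Estimates for the markers.* Fix $k$ and join the good steps into one function $G$ on $[0,1]$. If $|i-c|\le r_k$ for an interior marker $c$, let $G_i=\hat y_{i-c}$, where $\hat y$ is the good step of $c$. At any other site, let $G_i=\hat z_i$, where $\hat z$ is the good step of its cell.

The function $G$ satisfies the undisturbed equations with the controls actually applied, except at distances $r_k$ and $r_k+1$ from an interior marker. By (6.6), the error there is at most $L(A_k+\eta)$. Also $\|x(k)-G(0)\|\le A_k+\eta$, because the sites with $\rho_k<|i-c|\le r_k$ are free. Lemma 1 gives

$$\|x(k+t)-G(t)\|\le E_k:=e^L\big((1+L)(A_k+\eta)+\nu'\big),\qquad t\in[0,1]. \tag{6.8}$$

The quantity $E_k$ is small.

Let $y'$ be the model state of an interior marker $c\in F_k$ at time $k+1$. By (6.6) and (6.8),

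$$|y'_j-\hat y_j(1)|\le\begin{cases}E_k+\eta,&|j|\le r_k,\\ E_k+A_k+2\eta,&r_k<|j|\le\rho_{k+1},\\ \eta,&|j|>\rho_{k+1}.\end{cases}$$

Thus the model states of each marker form a chain with small jumps.

If the marker is new at time $s\ge1$, the sites within distance $\rho_s$ of it are at distance at least $M-\rho_N>\rho_N$ from $F_{s-1}$. Its first model state is therefore small, by (6.7) and the bound on $A_{s-1}$. A third application of Lemma 3 shows that the good steps of all markers are small.

Hence $G$ is small, and by (6.8) so is $x$ on $[k,k+1]$. Since $\mu(r,k)\le2\mu(r,t)$ on this interval, (6.4) follows. Lemma 3 was applied three times, regardless of $N$, so $\kappa$ does not depend on $N$. We enlarge $\kappa$ so that (6.4) at $t=k$ also bounds all model states at time $k$. ◁

We can now prove the two characterizations together.

**Proof of Theorems 1 and 2:** The implication (iii) $\Rightarrow$ (ii) is immediate.

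*(i) $\Rightarrow$ (iii).* Run the controllers of Lemma 4 for $N=1,2,3,\dots$ in consecutive stages. At the end of the stage of length $N$, (6.4) gives $\|x\|\le\kappa(\nu+2/N)$, whatever the state was at its beginning. Throughout the next stage, provided its length is at least $N$, we therefore have

$$\|x(t)\|\le\kappa_2(\nu+1/N),\qquad\text{where }\kappa_2(s)=\kappa(\kappa(2s)+s). \tag{6.9}$$

Given $\varepsilon>0$, choose $N$ with $\kappa_2(2/N)\le\varepsilon$, and let $T$ be the time at which stage $N$ ends. If $\nu\le1/N$, then $\|x(t)\|\le\varepsilon$ for $t\ge T$.

If $e^{LT}(\|x(0)\|+T\nu')\le\min(\varepsilon,1/N)$, then Lemma 1 and Lemma 4(b) show, by induction over the samples, that the control vanishes and $\|x\|\le\varepsilon$ on $[0,T]$. These two facts give (6.1).

*(ii) $\Rightarrow$ (i).* Condition (C1) follows from (2.2) with $\nu=0$. For the infinite string, and for the rings when the controller is identical, we first prove an approximate statement. For every state $\xi$, integer $T\ge1$ and $\varepsilon>0$, some admissible solution from $\xi$ satisfies

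$$\|z(t)\|\le\beta(\|\xi\|,t)+\varepsilon\quad\text{on }[0,T]. \tag{6.10}$$

Fix $\eta>0$ and choose $\ell$ as in (6.5). Put $R=R_T(n)$ and $B=R+\ell+1$. By sublinearity, we can choose $n$ so that $n/2-TB$ is as large as we wish. We number the components from the middle of the string. The closed-loop solutions constructed below have $u=w=0$ and are continued without disturbance after time $T$.

*The infinite string.* By truncation and Lemma 1, we may assume that $\xi$ vanishes outside some interval $[-p_0,p_0]$. Put $p_k=p_0+kB$. Let $v^0$ be the control generated from the zero state with zero inputs. That solution is zero by (2.2), so $f(0,0,0,v_i^0)=0$ a.e.

We construct a closed-loop solution from $\xi$ with $x_i=0$ on $[0,k]$ for $|i|>p_k$. Suppose this has been done up to time $k$. Components with $|i|>p_k+R$ have seen the same data as in the zero solution, so they apply $v_i^0$ on $[k,k+1)$. On this interval, let the components with $|i|\le p_{k+1}$ evolve without disturbance, and hold all others at zero.

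Comparison with the zero solution in Lemma 1 gives $|x_{\pm p_{k+1}}|\le\eta$. Holding the other components at zero therefore needs a disturbance only at $\pm(p_{k+1}+1)$, of size at most $L\eta$. This completes the induction, and (2.2) gives $\|x(t)\|\le\beta(\|\xi\|,t)+\gamma(L\eta)$.

Apply the same controls to the infinite string for $|i|\le p_T+1$, and zero controls elsewhere. By Lemma 1, the undisturbed solution differs from $x$ by at most $Te^{LT}L\eta$ on $[0,T]$. A small $\eta$ gives (6.10).

*The rings.* Let the controller be identical and let $\xi$ be $P$-periodic. Put $p_k=P+(T-k)B$, and start the string from the restriction of $\xi$. We construct a closed-loop solution $x$ and a ring solution $z$ with $x_i=z_i$ on $[0,k]$ for $|i|\le p_k$.

Suppose this has been done up to time $k$. The controls applied on $[k,k+1)$ are then $P$-periodic on $|i|\le p_k-R$. Extend $z$ using these controls. On $[k,k+1]$, set $x_i=z_i$ for $|i|\le p_{k+1}$, and let the other components evolve without disturbance. They remain in $X$ by (H2).

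Lemma 1 gives $|x_i-z_i|\le\eta$ at $i=\pm(p_{k+1}+1)$. Thus $x$ is a closed-loop solution with a disturbance of size at most $L\eta$, located at $\pm p_{k+1}$. Since $[-p_T,p_T]$ contains a full period, $\|z(t)\|\le\|x(t)\|$. Estimate (2.2) and a small $\eta$ give (6.10).

*Removal of $\varepsilon$.* Concatenate solutions given by (6.10). If stage $j\ge1$ starts at $\zeta^j\ne0$, use $T=j$ and $\varepsilon=\min(\|\zeta^j\|,1/j)$. If $\zeta^j=0$, use the zero control. Then

$$\|z\|\le\beta(\|\zeta^j\|,0)+\|\zeta^j\|\ \text{ during stage }j,\qquad \|\zeta^{j+1}\|\le\beta(1,j)+1/j.$$

Together these bounds give uniform convergence. The first one alone shows that $z$ is uniformly close to zero during any fixed number of stages when $\|\xi\|$ is small. Thus (6.1) holds with $\nu=0$. This proves (C2) and, for identical controllers, (C3). ◁

It remains to prove the results of Section 5.

**Proof of Theorem 3:** Repeat the controller of Lemma 4 with one fixed $N$. The result is a finite controller, which can be chosen identical under (C3). By (6.4) and (6.9),

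$$\|x(t)\|\le\kappa_2\big(3\mu(\|x(0)\|,t)\big)+\kappa_2(3\nu)+\kappa_2(3/N).$$

Since $\kappa_2$ does not depend on $N$, this proves (a).

For (b), Lemma 1 extends the estimate with $\beta_0$ from the lines to the infinite string and the rings. Choose $\alpha$ in Lemma 2 for a function $\beta$ that dominates both $\beta_0$ and the controllability bounds. Add to (6.3) a charge of $1$ for each unit interval on which the control is not zero a.e.

The new value function is still at most $2\alpha_1(\|z\|)$ for $\|z\|\le b_0$. It is uniformly bounded, because this ball can be reached in a bounded time. It therefore has an upper bound $\bar\alpha\in\mathcal K_\infty$. The rest of the proof of Lemma 2 is unchanged, and the charge now appears on the left of (6.2). Hence there is $b_1\in(0,b_0]$ such that good steps from states of norm at most $b_1$ use the zero control.

Build the controller from these good steps, and fix $N$ with $\kappa_2(2/N)\le b_1$. Estimates (6.4) and (6.9) also bound the model states. Consequently, $v=0$ and $\|x\|\le b_0$ on $[t_0,\infty)$, where $t_0=N$ if $\nu\le1/N$, and $t_0=0$ if $\|x(0)\|+\nu\le1/N$.

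For $T>0$, $t\ge t_0$ and $s=\max(t_0,t-T)$, Lemma 1 gives

$$\|x(t)\|\le\beta_0(\|x(s)\|,t-s)+Te^{LT}\nu'.$$

The first term is at most $\beta_0(b_0,T)$ if $t\ge t_0+T$. It is at most $\beta_0(\|x(0)\|,0)$ if $t_0=0$ and $t\le T$. Choosing first $T$ large and then $\delta$ small gives (6.1). ◁

**Proof of Theorem 4:** Choose $b>0$ such that (H1) holds on $X=\{|x|\le2b\}$. Let $\chi:X\to[0,1]$ be Lipschitz, equal to $1$ for $|x|\le b$ and to $0$ for $|x|=2b$. For $r\in(0,b)$, introduce an auxiliary control $v'\in[0,1]$ and define

$$\tilde f(a,x,a',(v,v'))=\chi(x)f(a,x,a',v)-Kv'\max(|x|-r/2,0)\,x.$$

This mapping satisfies (H1) and (H2) on $X$. It equals $f$ when $|x|\le r/2$, and also when $|x|\le b$ and $v'=0$.

For large $K$, the control $(v,v')=(0,1)$ brings every component into the ball of radius $r$ in unit time. On the infinite string, distant components stay in the ball of radius $r/2$ by Lemma 1. There $v'$ has no effect, so finitely many actuators suffice.

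Suppose that the local form of (i) holds, and reduce its radius $r$ so that $\beta(r,0)<b$. The preceding paragraph shows that $\tilde f$ satisfies (i) on all of $X$. Take the controller given by Theorem 1 or 2. For small $\|x(0)\|$ and $\nu$, estimate (2.2) prevents a first exit from the ball of radius $r/2$, where $\tilde f=f$. Discarding $v'$ gives the local form of (iii), which implies that of (ii).

Suppose next that the local form of (ii) holds, and reduce $r$ so that $\beta(r,0)+\gamma(r)<b$. The local form of (C1) is immediate. Apply the given controller to $\tilde f$ with $v'=0$. A first-exit argument shows that (2.2) holds for $\|x(0)\|,\nu\le r$.

The proof of (6.10), with sufficiently small $\eta$, now applies to $\tilde f$ for $\|\xi\|\le r$. The auxiliary control extends (6.10) to all states, with a larger $\beta$. Concatenation then gives (C2) for $\tilde f$, and (C3) in the identical case. Solutions from sufficiently small states remain in the ball of radius $r/2$, so they are solutions for $f$. This is the local form of (i). ◁

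## 7. Concluding Remarks

For Lipschitz strings with a compact control set and a compact invariant state set, disturbance string stabilization by sampled-data feedback is decided by three open-loop properties. The lines decide whether it is possible. The infinite string decides whether the range can be independent of the length. The rings decide whether such controllers can also be identical.

Three questions are not settled here.

- The construction proves existence and gives no practical bound on the range. It would be useful to obtain such bounds from quantitative versions of (C2).
- A range that is constant in time is shown to give exact stabilization only under the additional hypothesis of Theorem 3(b). We do not know whether (C1) and (C2) alone suffice for this.
- The proof relies on convergence at a rate independent of the length. Strings with a conservation law, such as platoons described by their spacings, call for a weaker notion, and we do not know whether a similar gap holds for it.
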